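# On the Reduction of an Improper Integral Cost to a Lebesgue Integral Cost in Infinite-Horizon Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when an infinite-horizon cost given by an improper integral can be rewritten as a Lebesgue integral. We first work under the usual closedness, convexity and linear growth assumptions, with locally bounded control sets and a local lower bound on the integrand. We prove that the cost has the lower closure property from every initial time if and only if adding the total derivative of a smooth function turns it into a Lebesgue integral with a summable minorant. The tail condition of Dmitruk and Kuz'kina holds exactly when this function can be chosen to tend to zero uniformly. We then treat Lipschitz systems with a compact control set, no state constraints and an open set of initial states. There, an everywhere convergent improper cost is an absolutely convergent integral of some Lipschitz integrand if and only if it is a difference of two lower semicontinuous functions of the relaxed process. Examples show that this condition can fail, and that it is not sufficient under state constraints.

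**Keywords** Infinite-horizon optimal control · Improper integral · Lower closure · Null Lagrangian · Differences of semicontinuous functions

## 1 Introduction

The cost of an infinite-horizon control problem can be read as a Lebesgue integral or as an improper integral, and the two readings give different problems [2]. Bogusz [1] attached a notion of optimality to each, classical and almost strong optimality, and proved an existence theorem for each. Both theorems control the behavior at infinity by a minorant $\lambda(t)$ of the integrand. It is summable in the first theorem and improperly integrable in the second.

Besov [3] observed that subtracting $\lambda$ reduces the second case to a nonnegative integrand. He extended Balder's existence theorem [4] to improper integrals under the tail condition of Dmitruk and Kuz'kina [5], and gave an example to which the theorems of [1, 4] do not usefully apply. All these conditions are only sufficient.

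One may subtract from the integrand the total derivative of a function $S(t,x)$, as well as a function of time. This suggests the following question. *Which improper problems are Lebesgue problems up to a total derivative?* We give three answers.

1. Assume the standing hypotheses of [1] and a lower bound on the integrand that is local in time and state. Then the improper cost has the lower closure property from every initial time if and only if some smooth $S$ turns it into a Lebesgue integral with a summable minorant (Theorem 5.2). So, up to a total derivative, the hypothesis of the classical existence theorem of [1] is necessary and sufficient for this property. The same holds for the lower and upper limits of integrals, whose study is proposed at the end of [1].
2. Under the same assumptions, the Dmitruk–Kuz'kina condition holds if and only if $S$ can also be chosen to tend to zero uniformly (Theorem 5.4).
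3. Consider a Lipschitz system with a compact control set, no state constraints and an open set of initial states, and let all the improper integrals converge. Then a smooth $S$ that vanishes at infinity along each trajectory can make them all absolutely convergent if and only if the cost is a difference of two lower semicontinuous functions of the relaxed process. If no such $S$ exists, no other Lipschitz integrand represents the cost either (Theorem 6.3).

Adding a total derivative is Carathéodory's method of equivalent problems. Carlson [6] used it on the half-line, and it underlies the storage functions of Willems [7]. Our concern is the converse problem of producing a smooth $S$ that preserves the cost of *every* process. Lemma 4.1 is a variant, for data measurable in time, of the finite-horizon duality with smooth subsolutions due to Vinter [8]. Related smoothing arguments occur in converse Lyapunov theory [9]. Theorem 6.3 has a classical ancestor in Sierpiński's theorem [10] that the sums of absolutely convergent series of continuous functions are the differences of semicontinuous functions. The terms of such a series may depend on the whole process, whereas $S$ may depend only on the present time and state.

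Section 2 describes the model, and Sect. 3 collects the assumptions and standard facts. Section 4 proves a smoothing theorem. Section 5 contains the first two results and Sect. 6 the third, together with examples.

## 2 Motivation

Consider the control system

$$\begin{cases}\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t,x(t))&\text{for a.e. }t\ge0,\\ x(0)\in K,\quad x(t)\in A(t)&\text{for }t\ge 0,\end{cases}\tag{P}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and a real integrand $F(t,x,u)$. A *process* is a solution $(x,u)$ of (P) with $x$ locally absolutely continuous and $u$ measurable. We call $x$ its *trajectory*. Put

$$C_{\tau,T}(x,u)=\int_\tau^T F(t,x(t),u(t))\,dt .$$

For each initial time $\tau\ge0$ we consider four functionals on processes:

$$J_f^\tau=\int_\tau^\infty F\,dt,\qquad J_{\lim}^\tau=\lim_{T\to\infty}C_{\tau,T},\qquad J_{\inf}^\tau=\liminf_{T\to\infty}C_{\tau,T},\qquad J_{\sup}^\tau=\limsup_{T\to\infty}C_{\tau,T}.$$

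The first is a Lebesgue integral. The first two are set equal to $+\infty$ where they are undefined. A function is *summable* if its Lebesgue integral exists and is finite. For $K=\{0\}$, the *classical optimal* and the *almost strongly optimal* pairs of [1] are the minimizers with finite value of $J_f^0$ and of $J_{\lim}^0$, respectively.

By a *potential* we mean a function $S\in C^\infty([0,\infty[\times\mathbb R^n)$. Write

$$F_S=F+\partial_tS+\nabla S\cdot f,$$

where $\nabla$ is the gradient in $x$. Along every process,

$$C_{\tau,T}(x,u)+S(T,x(T))=S(\tau,x(\tau))+\int_\tau^TF_S\,dt.\tag{1}$$

If $S(T,x(T))\to0$, replacing $F$ by $F_S$ changes the improper integral only by an initial term. The replacement can, however, create or destroy the Lebesgue integral.

Besov's example [3] illustrates this. Written as a minimization problem, it has $\dot x=u$, $|x|\le1$, $|u|\le1$ and $F=-u/(1+t)$. For $u=\cos t$ the Lebesgue integral does not exist. The integration by parts with which he solves the example corresponds to $S=x/(1+t)$, and $F_S=-x/(1+t)^2$ has a summable minorant. Theorem 5.4 shows that, under the assumptions below, his hypothesis always permits such an integration by parts.

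## 3 Processes and the Lagrangian

In Sects. 3–5 we assume that at least one process exists and that the following hold.

- **(H1)** $K$ is compact, the multifunctions $A$ and $U$ have closed graphs, and $\bigcup_{x\in Z}U(t,x)$ is bounded for every $t$ and every bounded $Z\subset A(t)$.
- **(H2)** $f$ and $F$ are measurable in $t$ and continuous in $(x,u)$. For each $T$ there are a summable $\Psi_T$ and a constant $c_T$ such that $|f|\le\Psi_T(t)+c_T|x|$ on $\operatorname{Gr}U$ for $t\le T$.
- **(H3)** The sets $\{(\eta,f(t,x,u)):u\in U(t,x),\ \eta\ge F(t,x,u)\}$ are convex.
- **(H4)** For all $T$ and $r$, the function $F$ is bounded below by a summable function of $t$ on $\operatorname{Gr}U\cap\{t\le T,\ |x|\le r\}$.

For $K=\{0\}$, conditions (H1)–(H3) are (I1)–(I5) of [1]. None of the four restricts the behavior at infinity.

By Gronwall's lemma there are a nondecreasing function $r$ and a locally summable $\psi\ge1$ such that all trajectories satisfy $|x(t)|\le r(t)$, and

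$$|f|\le\psi(t),\qquad F\ge-\psi(t)\qquad\text{on }\operatorname{Gr}U\cap\{|x|\le r(t)\}.$$

In particular, $C_{\tau,T}$ is well defined in $]-\infty,+\infty]$. For $x\in A(t)$ with $|x|\le r(t)$, put

$$L(t,x,v)=\min\{F(t,x,u):u\in U(t,x),\ f(t,x,u)=v\},$$

where $\min\emptyset=+\infty$. Put $L=+\infty$ for all other $x$. We use two known facts.

- **(F1)** $L$ is a normal integrand, convex in $v$. If an absolutely continuous arc $\xi$ satisfies $L(t,\xi,\dot\xi)<\infty$ a.e. on an interval, there is a measurable $u$ such that $(\xi,u)$ satisfies the equation and the constraints there and $F(t,\xi,u)=L(t,\xi,\dot\xi)$ a.e. See [1, Theorem 7.2 and the proof of Theorem 7.6] and [11].
- **(F2)** (Olech [12]; see [1, Theorem 4.1].) If $G(t,y,w)\ge0$ is a normal integrand, convex in $w$, then $\int_a^bG(t,y,w)\,dt$ is sequentially lower semicontinuous under strong $L^1$ convergence of $y$ and weak $L^1$ convergence of $w$.

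Since $|\dot x|\le\psi$, every sequence of trajectories has a subsequence that converges locally uniformly, with derivatives converging weakly in $L^1$ on bounded intervals. Applying (F1) and (F2) with $F=0$ shows that the limit is a trajectory. Hence the trajectories form a compact set, and the sets

$$R(t)=\{x(t):x\text{ is a trajectory}\}$$

are compact. The same two facts show that

$$c_{a,b}(y,z)=\inf\{C_{a,b}(x,u):(x,u)\text{ is a process},\ x(a)=y,\ x(b)=z\}$$

is lower semicontinuous and bounded below on $R(a)\times R(b)$. Processes can be concatenated at a common point. In particular, any solution on $[a,b]$ that joins $R(a)$ to $R(b)$ is part of a process.

We say that a potential $S$ has *property* (M) if there is a summable $\lambda\ge0$ on $[0,\infty[$ such that

$$F_S(t,x,u)\ge-\lambda(t)\quad\text{for a.e. }t\text{ and all }x\in R(t),\ u\in U(t,x).\tag{M}$$

## 4 Smoothing of Subsolutions

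### 4.1 Case of a Bounded Interval

**Lemma 4.1** *Let $0\le a<b$ and $\varepsilon>0$. Let $s_a,s_b\in C_c^\infty(\mathbb R^n)$ satisfy*
$$s_a(y)<c_{a,b}(y,z)+s_b(z)\quad\text{on }R(a)\times R(b).$$
*Put $M=\max\{\|s_a\|_\infty,\|s_b\|_\infty\}+\varepsilon$. Then there is $S\in C^\infty([a,b]\times\mathbb R^n)$ such that*

- (i) *$S(t,\cdot)=s_a$ for $t$ near $a$, and $S(t,\cdot)=s_b$ for $t$ near $b$;*
- (ii) *the inequality in* (M) *holds on $[a,b]$ with $\int_a^b\lambda<\varepsilon$;*
- (iii) *$|S|\le M+\int_a^b\psi$.*

*Proof* By compactness and lower semicontinuity, there is $\gamma\in\,]0,\varepsilon]$ with

$$s_a(y)+3\gamma\le c_{a,b}(y,z)+s_b(z)\quad\text{on }R(a)\times R(b).\tag{2}$$

*Step 1. Penalization.* For $k\in\mathbb N$ put

$$L_k(t,x,v)=\min\Big\{k(\psi(t)+|v|),\ \min_{y,w}\big[L(t,y,w)+k\psi(t)|x-y|+k|v-w|\big]\Big\}.$$

This function is measurable in $t$, $k\psi(t)$-Lipschitz in $x$ and $k$-Lipschitz in $v$. Since $|w|\le\psi(t)$ wherever $L(t,y,w)$ is finite,

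$$\max\{-\psi,\ k|v|-(k+1)\psi\}\le L_k\le\min\{L,\ k(\psi+|v|)\}.\tag{3}$$

Let $P_k(x)=\min_{z\in R(b)}[s_b(z)+k|x-z|]$ and

$$\Phi_k(t,x)=\inf\Big\{\int_t^bL_k(s,\xi,\dot\xi)\,ds+P_k(\xi(b))\Big\},$$

where the infimum is over all absolutely continuous arcs with $\xi(t)=x$. Then $\Phi_k(b,\cdot)\le s_b$ on $R(b)$. The function $\Phi=\Phi_k$ also has the following two properties:

$$t\mapsto\Phi(t,\xi(t))+\int_a^tL_k(s,\xi,\dot\xi)\,ds\quad\text{is nondecreasing for every arc }\xi,\tag{4}$$

$$|\Phi(t,x)-\Phi(t',x')|\le k|x-x'|+(k+1)\Big|\int_t^{t'}\psi\Big|.\tag{5}$$

Property (4) is dynamic programming. To prove (5) in $x$ for $t<b$, add to an arc a correction that decreases affinely from $x'-x$ to $0$ on $[t,t+\eta]$. The cost grows by at most $k|x-x'|(1+\int_t^{t+\eta}\psi)$, and we let $\eta\to0$.

For $t<t'$, resting at $x$ gives $\Phi_k(t,x)\le\Phi_k(t',x)+k\int_t^{t'}\psi$. In the other direction, by (3), every arc from $(t,x)$ costs at least

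$$k|\xi(t')-x|-(k+1)\int_t^{t'}\psi+\Phi_k(t',\xi(t'))\ \ge\ \Phi_k(t',x)-(k+1)\int_t^{t'}\psi .$$

*Step 2. For some $k$, we have $\Phi_k(a,\cdot)\ge s_a+2\gamma$ on $R(a)$.* Otherwise there are arcs $\xi_k$ with $\xi_k(a)\in R(a)$ and points $z_k\in R(b)$ such that

$$\int_a^bL_k(t,\xi_k,\dot\xi_k)\,dt+s_b(z_k)+k|\xi_k(b)-z_k|<s_a(\xi_k(a))+2\gamma.\tag{6}$$

Let $E_k$ be the set of times at which $L_k(t,\xi_k,\dot\xi_k)=k(\psi+|\dot\xi_k|)$. On $E_k$ put $(y_k,w_k)=(\xi_k,0)$ and $\ell_k=(k+1)\psi$. Off $E_k$, let $(y_k,w_k)$ be a measurable minimizer in the definition of $L_k$ (see [11]), and put $\ell_k=L(t,y_k,w_k)+\psi$. Then $\ell_k\ge0$, $|w_k|\le\psi$, and

$$L_k(t,\xi_k,\dot\xi_k)+\psi=\ell_k+k\psi|\xi_k-y_k|+k|\dot\xi_k-w_k|.$$

By (6), the quantities $|E_k|$, $\|\xi_k-y_k\|_{L^1}$, $\|\dot\xi_k-w_k\|_{L^1}$ and $|\xi_k(b)-z_k|$ tend to zero. Pass to a subsequence along which $\xi_k\to\xi$ uniformly, $w_k\to\dot\xi$ weakly in $L^1$, and $\sum|E_k|<\infty$.

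Apply (F2) to $(y_k,w_k)$ and to the integrand that equals $0$ for $t\in\bigcup_{k\ge l}E_k$ and $L+\psi$ otherwise. Letting $l\to\infty$, we obtain

$$\int_a^b\big(L(t,\xi,\dot\xi)+\psi\big)\,dt\le\liminf_k\int_a^b\ell_k\,dt.$$

Now (6) gives $\int_a^bL(t,\xi,\dot\xi)\,dt+s_b(\xi(b))\le s_a(\xi(a))+2\gamma$, with $\xi(a)\in R(a)$ and $\xi(b)\in R(b)$. By (F1), this contradicts (2).

*Step 3. Truncation.* Fix such a $k$, write $\Theta(t)=\int_a^t\psi$, and put

$$\Phi=\max\big\{\min\{\Phi_k-\gamma,\ M+\Theta(t)\},\ -M-\Theta(b)+\Theta(t)\big\}.$$

The functions $\text{const}+\Theta(t)$ satisfy (4) and (5), and both properties are preserved by maxima and minima. So $\Phi$ satisfies (4) and (5). Moreover, $|\Phi|\le M+\Theta(b)$, and

$$\Phi(a,\cdot)\ge s_a+\gamma\ \text{ on }R(a),\qquad\Phi(b,\cdot)\le s_b-\gamma\ \text{ on }R(b).\tag{7}$$

*Step 4. Mollification.* By (5), $\partial_t\Phi$ has a measurable version bounded by $(k+1)\psi(t)$. Let $\Phi^\eta$ and $d$ be the convolutions in $x$ of $\Phi$ and $\partial_t\Phi$ with a smooth probability density supported in the ball of radius $\eta$. Then $\Phi^\eta(\cdot,x)$ is a primitive of $d(\cdot,x)$, the gradient $\nabla\Phi^\eta$ is continuous, and $d(t,\cdot)$ is Lipschitz with constant $\text{const}\cdot\psi(t)$. Hence the chain rule for $\Phi^\eta$ holds a.e. along each line $\xi(t)=x_0+tv$.

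Average (4) over the translates of such a line and differentiate. Using all lines with rational $x_0$ and $v$, and then continuity, we get

$$L_k(t,x,v)+d(t,x)+\nabla\Phi^\eta(t,x)\cdot v\ge-k\eta\psi(t)\quad\text{for a.e. }t\text{ and all }x,v.$$

Extend $\Phi^\eta$ as a constant in $t$ on both sides of $[a,b]$, and let $\Sigma$ be its mollification in $t$. Let $B$ be the closed ball of radius $r(b)$. As the mollification parameter tends to zero, $\Sigma\to\Phi^\eta$ and $\nabla\Sigma\to\nabla\Phi^\eta$ uniformly on $[a,b]\times B$, and $\partial_t\Sigma\to d$ in $L^1([a,b];C(B))$.

For $x\in R(t)$ and $u\in U(t,x)$ we have $F\ge L_k(t,x,f)$ and $|f|\le\psi$. So we can choose first $\eta$ and then the time parameter such that $|\Sigma-\Phi|<\gamma$ on $[a,b]\times B$ and $\Sigma$ satisfies (ii) with $\varepsilon/2$. The function $\Sigma$ is smooth and satisfies (iii).

*Step 5. The endpoints.* By (7) and the equicontinuity of the trajectories, for all small $\beta>0$ we have $\Sigma(t,\cdot)>s_a$ on $R(t)$ when $t\le a+\beta$, and $\Sigma(t,\cdot)<s_b$ on $R(t)$ when $t\ge b-\beta$.

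Let $\chi_a(t)$ be smooth and nonincreasing, equal to $1$ near $a$ and to $0$ for $t\ge a+\beta$. Let $\chi_b$ be its mirror image at $b$. Put

$$S=\Sigma+\chi_a(s_a-\Sigma)+\chi_b(s_b-\Sigma).$$

Then (i) and (iii) hold. In $F_S-F_\Sigma$, the two terms containing $\dot\chi_a$ and $\dot\chi_b$ are nonnegative on $R(t)$. The other terms vanish outside two intervals of length $\beta$ and are bounded by a multiple of $\psi$ that does not depend on $\beta$. Thus (ii) holds for small $\beta$. □

### 4.2 Case of the Half-Line

**Definition 4.2** A *subsolution* is a family of lower semicontinuous functions $W(t,\cdot):R(t)\to\,]-\infty,+\infty]$, $t\ge0$, such that
$$W(\tau,x(\tau))\le C_{\tau,T}(x,u)+W(T,x(T))$$
for every process and all $\tau\le T$.

A discontinuous subsolution cannot be approximated uniformly by smooth functions. Nevertheless, one potential reproduces its behavior at infinity along all processes.

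**Theorem 4.3** *Assume* (H1)–(H4), *and let $W$ be a subsolution. There is a potential $S$ with property* (M) *such that, for every process and every $\tau\ge0$,*

$$S(\tau,x(\tau))+\int_\tau^\infty F_S\,dt=\lim_{T\to\infty}\big[C_{\tau,T}(x,u)+W(T,x(T))\big].\tag{8}$$

*If $\sup_{R(t)}|W(t,\cdot)|\to0$ as $t\to\infty$, one can also achieve $\sup_{\mathbb R^n}|S(t,\cdot)|\to0$.*

*Proof* The limit in (8) exists because the bracket is nondecreasing in $T$. Define $t_0=0<t_1<\dots$ by $\int_{t_j}^{t_{j+1}}\psi=1/(j+1)$, so that $t_j\to\infty$. Write $R_j=R(t_j)$, $W_j=W(t_j,\cdot)$ and $c_{ij}=c_{t_i,t_j}$.

Since $W_j$ is lower semicontinuous on a compact set, there are polynomials $\varphi_{j,l}$ that increase strictly to $W_j$ on $R_j$ as $l\to\infty$. We choose $s_j=\varphi_{j,l_j}$ by induction on $j$ so that

$$s_j>\min\{0,\min W_j\}-2^{-j}\quad\text{on }R_j,\tag{9}$$

$$s_{j-1}(y)<c_{j-1,j}(y,z)+s_j(z)\quad\text{on }R_{j-1}\times R_j\quad(j\ge1),\tag{10}$$

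$$\varphi_{i,j}(y)<c_{ij}(y,z)+s_j(z)\quad\text{on }R_i\times R_j\quad\text{for all }i<j.\tag{11}$$

To see that this is possible, note that each of these finitely many strict inequalities holds with $W_j$ in place of $s_j$. The sets on which it holds with $\varphi_{j,l}$ in place of $s_j$ are relatively open, increase with $l$, and cover a compact set. So any sufficiently large $l_j$ will do.

Multiplying by a cutoff that equals $1$ on $R_j$, we may assume that $s_j\in C_c^\infty$ and $\|s_j\|_\infty\le\max_{R_j}|s_j|+2^{-j}$. By (10), Lemma 4.1 applies on $[t_j,t_{j+1}]$ with $\varepsilon=2^{-j}$. The pieces join to form a potential $S$ with property (M) and with $S(t_j,\cdot)=s_j$.

For a process and $\tau\le t_i<t_j$, inequality (11) gives

$$C_{\tau,t_i}+\varphi_{i,j}(x(t_i))\ \le\ C_{\tau,t_j}+s_j(x(t_j))\ \le\ C_{\tau,t_j}+W_j(x(t_j)).$$

By (1) and (M), the middle term tends to the left side of (8). Letting $j\to\infty$ and then $i\to\infty$ proves (8).

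Finally, suppose that $W$ tends to zero uniformly. Then (9) and $s_j<W_j$ give $\|s_j\|_\infty\to0$. The last assertion follows from Lemma 4.1(iii) and the choice of the $t_j$. □

## 5 Converse Lower Closure Theorems

### 5.1 The General Case

Let $J$ be one of $J_f$, $J_{\lim}$, $J_{\inf}$, $J_{\sup}$. In each case the definition gives

$$J^\tau=C_{\tau,T}+J^T\quad\text{whenever }J^T>-\infty.\tag{12}$$

Also, if two processes $(x,u)$ and $(x,u')$ satisfy $F(t,x,u)\ge F(t,x,u')$ a.e. on $[\tau,\infty[$, and $J^\tau(x,u')$ is finite, then

$$J^\tau(x,u)=J^\tau(x,u')+\int_\tau^\infty\big(F(t,x,u)-F(t,x,u')\big)\,dt.\tag{13}$$

**Definition 5.1** $J$ has the *lower closure property* if the following two conditions hold for every $\tau\ge0$.

- (i) $J^\tau>-\infty$ on all processes.
- (ii) If $(x_k,u_k)$ are processes and $x_k\to x$ locally uniformly, there is a process $(x,u)$ with $J^\tau(x,u)\le\liminf_kJ^\tau(x_k,u_k)$.

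For $\tau=0$, this is what the direct method needs. Since the trajectories form a compact set, it yields an optimal process as soon as some process has finite cost.

**Theorem 5.2** *Assume* (H1)–(H4), *and let $J$ be one of the four functionals. Then $J$ has the lower closure property if and only if there is a potential $S$ with property* (M) *such that*

$$J^\tau(x,u)=S(\tau,x(\tau))+\int_\tau^\infty F_S(t,x(t),u(t))\,dt\tag{14}$$

*for every process and every $\tau\ge0$.*

*Proof* Suppose that $S$ exists. Then (i) follows from (M). For (ii), use (F1) to choose $u$ with $F=L$ along $x$. The integrand $\max\{L+\partial_tS+\nabla S\cdot v+\lambda,\,0\}$ is normal and convex in $v$. It equals $F_S+\lambda$ along $(x,u)$ and is at most $F_S+\lambda$ along $(x_k,u_k)$. Apply (F2) on $[\tau,T]$ and let $T\to\infty$, as in [1, Theorem 4.2].

Conversely, suppose that $J$ has the lower closure property. For $y\in R(t)$ put

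$$W(t,y)=\inf\{J^t(x,u):(x,u)\text{ is a process},\ x(t)=y\}.$$

By compactness of the trajectories and Definition 5.1, the infimum is attained, is greater than $-\infty$, and is lower semicontinuous in $y$. Concatenation and (12) show that $W$ is a subsolution. Let $H^\tau(x,u)$ denote the right side of (8). By Theorem 4.3, it suffices to prove $H^\tau=J^\tau$.

By (12), we have $-\infty<H^\tau\le J^\tau$. So fix a process with $H^\tau(x,u)<\infty$. Choose $u_0$ with $F(t,x,u_0)=L(t,x,\dot x)$ a.e. Then $H^\tau(x,u_0)$ is finite, and every process $(x,\tilde u)$ with the same trajectory satisfies

$$H^\tau(x,\tilde u)=H^\tau(x,u_0)+\int_\tau^\infty\big(F(t,x,\tilde u)-F(t,x,u_0)\big)\,dt,\tag{15}$$

where the integrand is nonnegative.

Let $(x_k,u_k)$ follow $(x,u_0)$ up to time $k$ and a minimizer for $W(k,x(k))$ afterwards. Then $x_k\to x$ locally uniformly, and $J^\tau(x_k,u_k)\to H^\tau(x,u_0)$ by (12). Lower closure provides $u'$ with

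$$H^\tau(x,u')\le J^\tau(x,u')\le H^\tau(x,u_0).$$

By (15), it follows that $F(t,x,u')=F(t,x,u_0)$ a.e. on $[\tau,\infty[$ and that $J^\tau(x,u')=H^\tau(x,u_0)$. Comparing (13) with (15) gives $J^\tau(x,u)=H^\tau(x,u)$. □

**Corollary 5.3** *Assume* (H1)–(H4) *with $K=\{0\}$, and let $J_{\lim}$ have the lower closure property. Then there is a potential $S$ with property* (M) *such that the almost strongly optimal pairs for $F$ are exactly the classical optimal pairs for $F_S$. Moreover, $S(t,x(t))\to0$ along every process of finite cost. If such a process exists, $F_S$ satisfies all the hypotheses of the classical existence theorem* [1, Theorem 7.6].

*Proof* By (14), the two costs differ by the constant $S(0,0)$. The limit of $S$ follows from (1) and (14). The integrand $F_S$ is again a Carathéodory function, and it satisfies (H3) because the corresponding sets change by an affine map. Property (M) provides the summable minorant required in [1]. □

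### 5.2 Case of the Dmitruk–Kuz'kina Condition

The hypothesis at infinity in [3, 5] is

$$\omega(\tau):=\sup\{-C_{T,T'}(x,u):\tau\le T\le T',\ (x,u)\text{ a process}\}\to0\quad\text{as }\tau\to\infty.\tag{DK}$$

**Theorem 5.4** *Assume* (H1)–(H4). *Then* (DK) *holds if and only if there is a potential $S$ with property* (M) *such that $\sup_{\mathbb R^n}|S(t,\cdot)|\to0$ as $t\to\infty$. Every such potential satisfies* (14) *with $J=J_{\lim}$.*

*Proof* If $S$ exists, then (1) gives both (14) and the estimate $\omega(\tau)\le\int_\tau^\infty\lambda+2\sup_{t\ge\tau,\,x}|S(t,x)|$.

Conversely, assume (DK). The function $\omega$ is finite, because $\omega(\tau)\le\omega(T_1)+\int_\tau^{T_1}\psi$ for $T_1\ge\tau$. Consider the value of the problem with a free stopping time,

$$W(t,y)=\inf\{C_{t,T}(x,u):T\ge t,\ (x,u)\text{ a process},\ x(t)=y\}.$$

Then $-\omega(t)\le W(t,\cdot)\le0$, and concatenation gives the inequality of Definition 4.2.

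To prove lower semicontinuity, let $y_k\to y$ in $R(t)$, with $W(t,y_k)$ convergent. Choose processes $(x_k,u_k)$ and stopping times $T_k$ that are optimal for $W(t,y_k)$ up to $1/k$. For fixed $T_*\ge t$, replacing $T_k$ by $\min\{T_k,T_*\}$ raises the cost by at most $\omega(T_*)$. After this replacement, pass to a subsequence with $T_k\to T$ and $x_k\to x$. By (F1), (F2) and $F\ge-\psi$,

$$W(t,y)\le\int_t^TL(s,x,\dot x)\,ds\le\lim_kW(t,y_k)+\omega(T_*).$$

Let $T_*\to\infty$. Thus $W$ is a subsolution that tends to zero uniformly, and Theorem 4.3 applies. □

*Example 5.1* The lower closure property is strictly weaker than (DK). Let $K=A(t)=U(t,x)=[0,1]$ and

$$f=(1+u)x(1-x),\qquad F=u^2+(1-2x)f.$$

Every trajectory tends to $0$ or $1$. Hence $S=-x(1-x)$ satisfies (14) for $J_{\lim}$, with $F_S=u^2\ge0$. However, for every $\tau$ some trajectory with $u=0$ passes through $1/2$ at time $\tau$. Its cost from then on is $-1/4$, so $\omega(\tau)\ge1/4$.

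## 6 Representation by Absolutely Convergent Integrals

We now drop semicontinuity and convexity, and ask only that all the integrals become absolutely convergent.

In this section, except in Example 6.2, $A(t)=\mathbb R^n$, $U$ is a fixed compact set, and the initial state ranges over a nonempty open set $D\subset\mathbb R^n$. Call a function $G(t,x,u)$ *regular* if it is measurable in $t$ and continuous in $(x,u)$, and if for each $r$ there is a locally summable $\kappa$ with

$$|G(t,x,u)|\le\kappa(t),\qquad|G(t,x,u)-G(t,x',u)|\le\kappa(t)|x-x'|$$

for $|x|,|x'|\le r$ and $u\in U$. We assume that $f$ and $F$ are regular and that $f$ satisfies the growth condition in (H2). We refer to these assumptions together as **(R)**.

### 6.1 Relaxed Processes

Let $\mathcal M$ be the compact metrizable space of relaxed controls, with weak* convergence on bounded intervals [13]. A *relaxed process* $p=(x_0,\mu)\in\mathbb R^n\times\mathcal M$ has a trajectory $x_p$ and an accumulated cost

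$$z_p(T)=\int_0^T\!\!\int_UF(t,x_p(t),u)\,\mu_t(du)\,dt.$$

Both depend continuously on $p$, locally uniformly in time. Solutions exist and are unique in both time directions, so $p\mapsto(x_p(T),\mu)$ is a homeomorphism of $\mathbb R^n\times\mathcal M$ for each $T$. Put $X=D\times\mathcal M$.

We say that $p$ and $q$ *agree after $T$* if their states and controls coincide on $[T,\infty[$. We write $p\sim q$ if this holds for some $T$. A function $H$ of relaxed processes is *$F$-additive* if

$$H(p)-z_p(T)=H(q)-z_q(T)\quad\text{whenever }p\text{ and }q\text{ agree after }T.$$

For $F=0$, this means that $H$ is constant on equivalence classes.

**Lemma 6.1** *Assume* (R). *Let $K\subset\mathbb R^n$ be compact, and let $H:K\times\mathcal M\to\,]-\infty,+\infty]$ be lower semicontinuous and $F$-additive. Then there are a potential $S$ and a summable $\lambda$ such that, for every $p\in K\times\mathcal M$, the function $z_p(t)+S(t,x_p(t))$ has derivative at least $-\lambda(t)$ a.e. and tends to $H(p)$.*

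*Proof* The pairs $(x_p,z_p)$ are exactly those generated by convex combinations of $n+2$ ordinary controls. The system with these combinations as controls satisfies (H1)–(H4). Put

$$W(t,y)=\min\{H(q)-z_q(t):q\in K\times\mathcal M,\ x_q(t)=y\}.$$

This is lower semicontinuous in $y$ by compactness. Let $p_T$ follow $p$ up to time $T$ and a minimizer for $W(T,x_p(T))$ afterwards. Additivity gives

$$H(p_T)=z_p(T)+W(T,x_p(T))\le H(p).$$

For $\tau\le T$ we have $W(\tau,x_p(\tau))\le H(p_T)-z_p(\tau)$, so $W$ is a subsolution. Since $p_T\to p$, lower semicontinuity gives $H(p_T)\to H(p)$. Apply Theorem 4.3. □

As a first consequence, the relaxation of any of the four costs is a Lebesgue integral, provided that it does not take the value $-\infty$.

**Corollary 6.2** *Assume* (R). *Extend one of the four functionals $J^0$ from ordinary processes to $X$ by $+\infty$, and let $H$ be its lower semicontinuous envelope. If $K\subset D$ is compact and $H>-\infty$ on $K\times\mathcal M$, then there is a potential $S$ such that*
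$$H(p)=S(0,x_0)+\int_0^\infty\!\!\int_UF_S(t,x_p(t),u)\,\mu_t(du)\,dt\quad\text{on }K\times\mathcal M,$$
*and the inner integrals have a common summable minorant.*

*Proof* By Lemma 6.1, it suffices to check additivity. Let $p,q\in X$ agree after $T$. Take ordinary processes $p_k\to p$ with $J^0(p_k)\to H(p)$. Let $q_k$ agree with $p_k$ after $T$ and use, before $T$, ordinary controls that converge to the control of $q$. Then $q_k\to q$ and $J^0(q_k)-z_{q_k}(T)=J^0(p_k)-z_{p_k}(T)$. Hence $H(q)-z_q(T)\le H(p)-z_p(T)$, and symmetry gives equality. □

### 6.2 The Characterization

We use the infinite-time relaxation theorem of Ingalls, Sontag and Wang [14]. It concerns a measurable, compact-valued differential inclusion that is bounded and Lipschitz on bounded sets, with locally summable constants. It states that, for every continuous $e:[0,\infty[\,\to\,]0,\infty[$, each global solution of the convexified inclusion stays within $e(t)$ of some solution of the original inclusion for all $t\ge0$. The two initial values may differ by up to $e(0)$.

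Suppose that $\lim_TC_{0,T}$ exists and is finite for every ordinary process starting in $D$. Apply the relaxation theorem to $(x_p,z_p)$, with $e(0)$ small and $e(t)\to0$. It shows that $J(p):=\lim_Tz_p(T)$ exists and is finite for every $p\in X$.

**Theorem 6.3** *Assume* (R), *and let $J_{\lim}^0$ be finite for every process starting in $D$. The following are equivalent.*

- (a) *There are a regular integrand $G$ and a continuous $\sigma:D\to\mathbb R$ such that, along every process starting in $D$, $G$ is summable and $J_{\lim}^0=\sigma(x(0))+\int_0^\infty G\,dt$.*
- (b) *There is a potential $S$ such that, along every process starting in $D$, $F_S$ is summable and $S(t,x(t))\to0$.*
- (c) *$J=g-h$ for some lower semicontinuous functions $g,h:X\to\mathbb R$.*

*Proof* (b)⇒(a). By (1), we may take $G=F_S$ and $\sigma=S(0,\cdot)$.

(a)⇒(c). For $p\in X$, define $\zeta_p$ as $z_p$ was defined, with $G$ in place of $F$. Apply the relaxation theorem to $(x_p,z_p,\zeta_p)$, always with $e(0)$ so small that the approximating process starts in $D$.

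If $\zeta_p$ had infinite variation, there would be $T_i\uparrow\infty$ with $\sum|\zeta_p(T_{i+1})-\zeta_p(T_i)|=\infty$. Choosing $e$ with $\sum e(T_i)<\infty$ would produce an ordinary process along which $G$ is not summable. So the variation is finite. Choosing $e$ that tends to zero, with $e(0)$ arbitrarily small, now gives

$$J(p)=\sigma(x_0)+\lim_T\zeta_p(T).$$

The last limit is the difference of the positive and negative variations of $\zeta_p$. Each of these is a supremum of continuous functions of $p$, and is therefore lower semicontinuous.

(c)⇒(b). We cover $X$ by countably many unions of equivalence classes, construct a potential for each, and patch the potentials together.

*Step 1. Making $h$ constant on classes.* The space $X$ has a countable base of sets $O=B\times N$, where $B\subset D$ and $N\subset\mathcal M$ are open and membership in $N$ depends only on the control up to some time $\tau=\tau(O)$. Fix such an $O$. The set $V=\{x_q(\tau):q\in O\}$ is open.

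By a *tail* we mean a relaxed process $\pi$ on $[\tau,\infty[$ with $x_\pi(\tau)\in V$. Its accumulated cost $z_\pi$ is counted from $\tau$. Every tail is the restriction of an element of $O$, so $J^\tau(\pi)=\lim_Tz_\pi(T)$ is finite. Put

$$h_O(\pi)=\sup\{h(q):q\in O,\ q\sim\pi\}\in\,]-\infty,+\infty].$$

This depends only on the class of $\pi$, so we also write $h_O(p)$ for $p\sim\pi$.

We claim that $h_O$ and $J^\tau+h_O$ are lower semicontinuous on the space of tails. Let $q\in O$ agree with $\pi$ after $T\ge\tau$. For a tail $\pi'$, let $q'$ agree with $\pi'$ after $T$ and use the control of $q$ before $T$. As $\pi'\to\pi$ we have $q'\to q$, so eventually $q'\in O$. Also, $J^\tau(\pi')-J(q')=z_{\pi'}(T)-z_{q'}(T)$ is continuous in $\pi'$. Therefore $\liminf h_O(\pi')\ge h(q)$, and

$$\liminf_{\pi'\to\pi}(J^\tau+h_O)(\pi')\ge\liminf_{\pi'\to\pi}\big[J^\tau(\pi')-J(q')+g(q')\big]\ge J^\tau(\pi)+h(q).$$

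Taking the supremum over $q$ proves the claim.

*Step 2. A countable cover.* Enumerate by $i\in\mathbb N$ all quadruples $(O,B_1,B_2,M)$, where $O$ is a basic set, $M\in\mathbb N$, and $B_1,B_2$ are closed balls with rational centers and radii such that $B_1\subset\operatorname{int}B_2$ and $B_2\subset V$. Let $Y_i$ be the set of all $p\in X$ that are equivalent to a tail starting in $\operatorname{int}B_1$ and satisfy $h_O(p)\le M$.

The sets $Y_i$ cover $X$. Indeed, let $Z$ be the closure in $X$ of the class of $p$. It is locally compact and is covered by the closed sets $\{h\le M\}$. By Baire's theorem, there are a basic set $O$ and $M\in\mathbb N$ such that $O\cap Z\ne\emptyset$ and $h\le M$ on $O\cap Z$. Then $O$ contains some $q\sim p$, and $h_O(p)\le M$. It remains to choose the balls with $x_q(\tau)\in\operatorname{int}B_1$.

*Step 3. A potential for $Y_i$.* Fix $i$, and consider the tails starting in $B_2$. Let $E$ be the set of those that are equivalent to a tail starting in $\operatorname{int}B_1$. The replacement argument of Step 1 shows that $E$ is relatively open.

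Apply Lemma 6.1, with initial time $\tau$ and initial set $B_2$, to the four lower semicontinuous functions

$$J^\tau+h_O,\qquad h_O,\qquad\mathbf 1_E,\qquad\mathbf 1_{\{h_O>M\}}.$$

For the first use the integrand $F$, and for the other three use the integrand $0$. Call the resulting potentials $S^1,\dots,S^4$, and put $S_i=S^1-S^2$.

Along a tail $\pi$ from $B_2$ with $h_O(\pi)\le M$, the functions $z_\pi+S^1$ and $S^2$ have the finite limits $J^\tau(\pi)+h_O(\pi)$ and $h_O(\pi)$. Their derivatives have summable minorants and are thus summable. Consequently, for $p\in Y_i$,

$$S_i(t,x_p(t))\to0,\qquad\frac d{dt}\big[z_p(t)+S_i(t,x_p(t))\big]\text{ is summable near }\infty.\tag{16}$$

*Step 4. Recognizing $Y_i$ from the present state.* Let $\Gamma_1$ be the union of the graphs, over $t\ge\tau+i+1$, of the tails starting in $B_1$. Let $\Gamma_2$ be the union of the graphs, over $t>\tau+i$, of the tails starting in $\operatorname{int}B_2$. The set $\Gamma_1$ is closed by compactness. The set $\Gamma_2$ is open because each control generates a flow of homeomorphisms. Moreover, $\Gamma_1\subset\Gamma_2$.

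Choose a smooth $\rho(t,x)$ equal to $1$ on $\Gamma_1$ and to $0$ off $\Gamma_2$. Choose a smooth $\theta$ equal to $0$ on $]-\infty,1/3]$ and to $1$ on $[2/3,\infty[$. Put $\chi_i=\rho\cdot\theta(S^3-S^4)$, extended by zero to $t<\tau$. We claim that, for every $p\in X$,

$$\chi_i(t,x_p(t))=\mathbf 1_{Y_i}(p)\quad\text{for all large }t.\tag{17}$$

If the graph of $x_p$ misses $\Gamma_2$, both sides vanish. Otherwise, concatenation shows that $p$ is equivalent to a tail starting in $B_2$. Then $S^3-S^4$ tends along $p$ to $1$ if $p\in Y_i$, and to $0$ or $-1$ if $p\notin Y_i$. In the first case the graph eventually lies in $\Gamma_1$, where $\rho=1$. This proves (17).

*Step 5. Patching.* Put

$$S=\sum_{i}\chi_iS_i\prod_{l<i}(1-\chi_l).$$

Since $\chi_i=0$ for $t\le\tau+i$, the sum is locally finite and $S$ is a potential. Given $p\in X$, let $i$ be the least index with $p\in Y_i$. By (17), $S(t,x_p(t))=S_i(t,x_p(t))$ for all large $t$. Now (16) gives (b). □

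The first example below shows that the conditions of Theorem 6.3 can fail, even for a scalar autonomous problem with analytic data.

*Example 6.1* Let $\dot x=u\in[0,1]$, $x(0)=0$, and

$$F=u\varphi'(x),\qquad\varphi(x)=\frac{2+\cos x}{\sqrt{1+x^2}}.$$

Every process has the finite cost $J_{\lim}^0=\varphi(x(\infty))-\varphi(0)$, where $\varphi(\infty)=0$. The almost strongly optimal pairs are those with $x(\infty)=\infty$.

Let $G$ be any integrand, regular or not, whose Lebesgue integral equals $J_{\lim}^0$ plus a fixed constant on all processes that eventually come to rest. We construct an almost strongly optimal pair along which $G$ has no Lebesgue integral.

Move at unit speed to $\pi$, rest until a time $T_1$, move to $2\pi$, rest until $T_2$, and so on. Resting at $k\pi$ forever gives a summable $G$. So we can choose $T_k$ with $\int_{T_k}^\infty|G(t,k\pi,0)|\,dt<2^{-k}$. Then, for a constant $c$ independent of $k$,

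$$\Big|\int_0^{T_k}G\,dt-\varphi(k\pi)-c\Big|<2^{-k}.$$

The increments of $\varphi(k\pi)$ eventually alternate in sign, and their moduli are asymptotic to $2/(k\pi)$. Hence the positive and the negative part of $G$ both have infinite integrals along this process.

The second example shows that, unlike Theorem 5.2, the implication (c)⇒(a) does not hold under (H1)–(H4) alone.

*Example 6.2* Let $(b_k)$ be a dense sequence of distinct points of $[0,1]$. Let $I_1=[0,2],I_2,\dots$ be consecutive closed intervals, with $I_k$ of length $2k$, separated by gaps of length $1$. Let $b(t)$ be continuous, equal to $b_k$ on $I_k$, and affine on the gaps. Put $\eta(t,x_1)=|\sin\pi t|+|x_1-b(t)|$, and consider

$$\dot x_1=0,\qquad\dot x_2=u\in[-5,5],\qquad A(t)=\{0\le x_1\le1,\ |x_2|=\eta(t,x_1)\},\qquad K=A(0).$$

Let $F=k^{-1}\sin(\pi t)\,x_2/\eta(t,x_1)$ for noninteger $t\in I_k$, and $F=0$ at all other times. Then (H1)–(H4) hold.

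The coordinate $x_2$ can change sign only if $x_1=b_k$ for some $k$, and then only at integer times in $I_k$. So all the improper integrals converge, and $|J_{\lim}^0|\le4/\pi$. The cost vanishes on the closed set of trajectories without a sign change, and all other trajectories are isolated points. Let $h$ equal $2$ at the latter and $0$ elsewhere. Both $h$ and $J_{\lim}^0+h$ are lower semicontinuous functions of the trajectory.

Suppose that (a) holds with $K$ in place of $D$ and a Carathéodory integrand $G$. Let $m_k(x_1)$ be the sum of the integrals of $|G|$ over $I_k$ along the two trajectories $x_2=\pm\eta$. For $x_1=b_k$, flipping the sign of $x_2$ between two consecutive integers in $I_k$ changes the cost by $\pm4/(k\pi)$. Summing over the $2k$ such intervals gives $m_k(b_k)\ge8/\pi$.

By Fatou's lemma, $m_k>1$ on a neighborhood of $b_k$. By Baire's theorem, some $x_1$ lies in infinitely many of these neighborhoods. Then $G$ is not summable along one of the two trajectories with this $x_1$, which is a contradiction.

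## 7 Concluding Remarks

Under (H1)–(H4), an improper cost with the lower closure property is a Lebesgue cost with a summable minorant, up to a smooth total derivative. Within this class and for $K=\{0\}$, the almost strongly optimal pairs of [1] are therefore the classical optimal pairs of an equivalent integrand. Without semicontinuity the improper model is strictly wider, and Theorem 6.3 locates the boundary for everywhere convergent costs under (R).

Theorem 5.2 characterizes lower closure from all initial times. It does not characterize the existence of an optimal pair, which can hold without lower closure, as in Example 6.1. Our proofs use the velocity bound in (H2), so they do not cover the unbounded velocities allowed in [3, 4]. We have not decided whether Theorem 6.3 remains true when the open set $D$ is replaced by a single initial state.
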